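# The cost of unknown covariances in missing data imputation for transposable data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When both the rows and the columns of a Gaussian data matrix are correlated, the best imputation of a missing entry is its conditional expectation under the true means and covariances. These parameters must usually be learned from the same incomplete matrix. We show that this costs about one observed entry per parameter, up to logarithmic factors. For any Gaussian model given by rational functions of $k$ parameters, of polynomial degree, we construct an imputation method and compare it with an oracle that knows the parameters but sees $k\cdot\mathrm{polylog}$ fewer entries. Outside a vanishing fraction of the entries, the method is asymptotically as accurate as the oracle, with each error measured in units of the oracle's own standard error. We assume nothing about eigenvalues, incoherence, stationarity or identifiability. For the matrix-variate normal, $k$ is of the order of the number of rows, columns and edges in the two graphs. The method adapts to unknown sparsity and unknown observation probabilities, and it tolerates misspecification. A lower bound shows that the general result is sharp up to logarithms. The method is not computationally efficient.

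## 1. Introduction

Consider a table of readings with sensors as rows, days as columns and many empty cells. Nearby sensors and consecutive days are strongly correlated, so a missing reading might be predicted with an error far smaller than the spread of the data. To achieve this, one needs the two covariance matrices. There is no second table from which to estimate them.

Allen and Tibshirani (2010) call such data *transposable*. They fit a matrix-variate normal with penalized row and column concentration matrices to the one incomplete matrix, and they impute by conditional expectation. Their evidence for its accuracy is empirical. We take up the question behind their proposal: can one incomplete matrix be imputed about as well as if its covariances were known?

Later theory for this model has concentrated on estimating the covariances [Tsiligkaridis, Hero and Zhou (2013)]. The closest results are those of Zhou (2014), who estimates both matrices from one complete data matrix when their eigenvalues are bounded above and below. Zhou (2020) treats randomly masked matrices, again with bounds that depend on the spectra. Other recent work speeds up the EM algorithm [Lu, Andrews and Browne (2026)]. Guarantees free of the condition number are known for graph selection from independent, complete samples [Misra, Vuffray and Lokhov (2020)].

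Spatial statistics has the same problem, under the name of kriging with an estimated covariance. There, asymptotic efficiency is known when the fitted and true laws are equivalent or contiguous [Stein (1988); Putter and Young (2001)], and parameters can be estimated on growing, well-separated designs [Bachoc (2014)].

Eigenvalue bounds exclude the cases in which a covariance model helps most. If the joint covariance has condition number $\kappa$, conditioning cannot reduce any variance by more than a factor of $\kappa$. Ordinary validation does not fill this gap either. Its distribution-free guarantees are proportional to the squared range of the data, which may be arbitrarily larger than the attainable error.

We give a guarantee that depends only on the number of parameters. As an example, take an $n\times n$ matrix with half of its entries observed. Suppose that its row and column means are unknown, and that its two concentration matrices are unknown and have $O(n)$ nonzero elements. Our method asymptotically matches an oracle that is told all of the parameters and gives up only $O(\log^4 n)$ entries per row. This holds uniformly over the parameter values. We also show that, in general, an oracle that gives up nothing cannot be matched within any finite factor.

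Section 2 describes the models and the oracle. The method is given in Section 3, and its guarantees and the lower bound in Section 4. Section 5 discusses what remains open. All proofs are in the Supplementary Materials at the end of the paper.

## 2. Covariance models and imputation with known parameters

We string the data out as a vector $X\in\mathbb R^N$, with $N\ge3$. A parameter $\theta$ specifies a law $P_\theta=N(M_\theta,\Omega_\theta)$, with $\Omega_\theta$ positive definite. The letter $C$ denotes absolute constants.

### 2.1. Complexity of a model

A set of such laws has *complexity at most $K$* if it is a union of $G$ pieces with the following properties. Each piece is parameterized by a semialgebraic subset of $\mathbb R^k$, with $k\ge1$. On each piece, the elements of $M_\theta$ and $\Omega_\theta$ are ratios of polynomials of degree at most $D\ge1$, with nonvanishing denominators. Finally,
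$$\log G+k\log(DN)\le K .$$
The parameter sets need not be bounded. Note that $K\ge\log N$.

### 2.2. Transposable models

For an $n\times p$ matrix, with $N=np$, the mean-restricted matrix-variate normal of Allen and Tibshirani (2010) has
$$M=\operatorname{vec}(\nu\mathbf 1^T+\mathbf 1\mu^T),\qquad \Omega=\Delta\otimes\Sigma .$$
The nonzero off-diagonal elements of $\Sigma^{-1}$ and $\Delta^{-1}$ are the edges of the row graph and the column graph.

**Proposition 1.** *The set of these laws whose two graphs have at most $E$ edges in total has complexity at most $6(n+p+E)\log N$.*

*Proof.* See Supplementary Materials.

The positions of the edges are unknown, and the degrees are unrestricted. The same count gives complexity $O(k\log N)$ for many other models with $k$ free parameters. Examples are factor covariances, low-rank means with separable noise, sums of Kronecker products, and tensor normal models.

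### 2.3. Missing data and the oracle

Entry $i$ is observed with probability $\pi_i$, independently of the other entries and of $X$. The $\pi_i$ are arbitrary and unknown. We write $\mathcal M$ for the set of missing entries, $\pi(S)=\sum_{i\in S}\pi_i$, and $m=\sum_i\pi_i$ for the expected number of observations.

Fix $0<\eta\le\varepsilon\le1/8$. Give each observed entry an independent label, equal to 1, 2 or 3 with probability $\varepsilon$ each, to 4 with probability $\eta$, and to 0 otherwise. Let $W_l$ be the *block* of entries with label $l$, and let $O_l=W_0\cup\dots\cup W_l$. For $i\notin O_l$, define
$$h_l^\theta(i)=\mathrm E_\theta(X_i\mid X_{O_l}),\qquad s_l^\theta(i)^2=\operatorname{Var}_\theta(X_i\mid X_{O_l}).$$
The standard errors $s_l^\theta(i)$ are positive and do not increase with $l$.

An oracle with all of the observed data imputes $h_4^\theta(i)$, with standard error $s_4^\theta(i)$. Our benchmark is $s_0^\theta(i)$. This is the standard error of an oracle that has given up at most $4\varepsilon m$ entries on average.

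## 3. Imputation with unknown parameters

Let $\Theta_1\subseteq\dots\subseteq\Theta_N$ be models, where $\Theta_J$ is empty or has complexity at most $J$. For transposable data, $\Theta_J$ consists of all the laws of Section 2.2 with $6(n+p+E)\log N\le J$.

### 3.1. Algorithm

Put $L=\sqrt{8\log N}$ and $c_0=1/\mathrm E|Z|\approx1.253$, where $Z$ is standard normal. Let $\operatorname{clip}(x)=\max\{-1,\min\{1,x\}\}$. For an ordered pair of laws $(\theta,\phi)$ and $i\notin O_3$, define
$$\sigma_i=\max\{s_2^\theta(i),s_2^\phi(i)\},\qquad
\psi_i=\operatorname{clip}\Big(\frac{h_3^\phi(i)-h_3^\theta(i)}{\sigma_i}\Big),\qquad
\chi_i=\frac{s_3^\phi(i)-s_3^\theta(i)}{\sigma_i}.$$
Both $\psi_i$ and $\chi_i$ lie in $[-1,1]$, and both change sign when $\theta$ and $\phi$ are exchanged. The absolute constants $A_1,A_2,A_3$ below are fixed in the proof.

---

**Algorithm 1.** Imputation by pairwise comparison

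1. *Screening.* Call $\theta\in\Theta_J$ *$J$-plausible* if $|X_i-h_1^\theta(i)|>Ls_0^\theta(i)$ for at most $A_1J$ entries $i\in W_2$.

2. *Comparison.* Say that $\theta$ *withstands* $\phi$ *at level $J$* if
$$\#\{i\in W_4:\ s_2^\theta(i)>2Ls_0^\phi(i)\}\le A_2J,\tag{1}$$
$$\sum_{i\in W_4}\psi_i\,\frac{X_i-h_3^\theta(i)}{\sigma_i}\le\frac14\sum_{i\in W_4}\psi_i^2+A_3J\log N,\tag{2}$$
$$\sum_{i\in W_4}\chi_i\,\frac{c_0|X_i-h_3^\theta(i)|-s_3^\theta(i)}{\sigma_i}\le\frac14\sum_{i\in W_4}\chi_i^2+A_3J\log N.\tag{3}$$

3. *Selection.* Call $\theta$ a *$K$-survivor* if it is $K$-plausible and, for every $J\in\{K,\dots,N\}$, it withstands every $J$-plausible law at level $J$. Let $\hat\theta$ be a $\hat K$-survivor, with $\hat K$ as small as possible.

4. *Imputation.* For $i\in\mathcal M$, return $\hat X_i=h_3^{\hat\theta}(i)$ with standard error $\hat s_i=s_3^{\hat\theta}(i)$. If there is no survivor, return zeros.

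---

### 3.2. Rationale

Three difficulties determine the form of the algorithm.

First, the parameter space cannot be covered by finitely many statistically small balls. Conditional means and variances are rational functions of the parameters, however, so we can count their patterns on the entries. This device comes from learning theory [Warren (1968); Goldberg and Jerrum (1995)], and Balcan et al. (2022) use it to tune penalized regressions.

Second, held-out residuals can be almost perfectly correlated, so that many of them are worth only one. Conditioning on a further random block removes their large common components. This is the purpose of $W_1$ and $W_3$. The effect is known as pinning [Montanari (2008)], and in linear form it underlies sampling methods for matrix approximation [Bach (2013); Cohen et al. (2015)].

Third, the unit in which errors are measured is unknown and varies from entry to entry. Tests (2) and (3) only show that two candidates agree on the larger of their two scales. A poor candidate could pass them by reporting huge standard errors. Test (1) prevents this, and the main new step is to show that the true law passes it. Any rival that survives screening has intervals that cover almost all of the unseen entries. These intervals are computed from $X_{O_2}$, so the true conditional standard errors given $X_{O_2}$ can rarely be much larger than their widths.

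Selection by pairwise tests follows Le Cam (1973) and Birgé (2006). The choice of the smallest level follows Lepskii (1990).

### 3.3. Computational considerations

All of the conditions in Algorithm 1 are semialgebraic in the data and the parameters. Hence $\hat\theta$ can be chosen measurably, and it can be found by quantifier elimination. This takes at least exponential time in the number of parameters. The algorithm therefore serves to establish what is statistically possible.

## 4. Results

### 4.1. Comparison with the oracle

**Theorem 1.** *Let $K\le N$, $\theta\in\Theta_K$ and $X\sim P_\theta$. Write $h_l=h_l^\theta$, $s_l=s_l^\theta$ and*
$$R=\frac{CK\log^2N}{\eta},$$
*where $C$ is a sufficiently large absolute constant. With probability at least $1-5/N$, the output of Algorithm 1 satisfies the following.*

*(a) It reproduces the imputations and standard errors of the oracle that uses $X_{O_3}$:*
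$$\sum_{i\in\mathcal M}\pi_i\min\Big\{1,\ \frac{(\hat X_i-h_3(i))^2+(\hat s_i-s_3(i))^2}{s_0(i)^2}\Big\}\le R .$$

*(b) There is a set $\mathcal E\subseteq\mathcal M$, with $\pi(\mathcal E)\le R$, such that*
$$\Big(\sum_{i\in\mathcal M\setminus\mathcal E}\pi_i\,\frac{(\hat X_i-X_i)^2}{s_0(i)^2}\Big)^{1/2}\le\sqrt{\pi(\mathcal M)}+2\sqrt R .$$

*(c) It is close to the imputations of the oracle that uses all of the observed data:*
$$\sum_{i\in\mathcal M}\pi_i\min\Big\{1,\ \frac{(\hat X_i-h_4(i))^2}{s_0(i)^2}\Big\}\le3R+\frac{C\eta\, m\log N}{\varepsilon}.$$

*If $X$ instead has an arbitrary law $P$, then (a)–(c) hold with probability at least $1-4/N-\{1+\mathrm{KL}(P\,\|\,P_\theta)\}/K$.*

*Proof.* See Supplementary Materials.

Given the blocks, the benchmark oracle has
$$\mathrm E\sum_{i\in\mathcal M}\pi_i\,\frac{(h_0(i)-X_i)^2}{s_0(i)^2}=\pi(\mathcal M).$$
Part (b) is thus an oracle inequality with leading constant one. Take $\eta=\varepsilon$, and suppose that the $\pi_i$ are bounded away from one. Then the remainder and the exceptional set are negligible as soon as $\varepsilon m\gg K\log^2N$.

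In the same regime, the choice $\eta=(\varepsilon K\log N/m)^{1/2}$ makes the bound in (c), divided by $m$, of order $\{K\log^3N/(\varepsilon m)\}^{1/2}$.

The algorithm is not told $K$. For misspecified data, the last statement of the theorem may therefore be applied with the $\theta$ and $K$ that best balance complexity against approximation error.

### 4.2. Transposable data

Proposition 1 and part (b) give the following.

**Corollary 1.** *Let $X$ be any mean-restricted matrix-variate normal matrix whose graphs have $E$ edges in total. Let every entry be observed with the same probability, take $\eta=\varepsilon$, and put*
$$\rho=\frac{(n+p+E)\log^3(np)}{\varepsilon m}.$$
*With probability at least $1-5/(np)$, there is a set $\mathcal E$ of at most $C\rho\,np$ entries such that*
$$\Big(\sum_{i\in\mathcal M\setminus\mathcal E}\frac{(\hat X_i-X_i)^2}{s_0(i)^2}\Big)^{1/2}\le\sqrt{|\mathcal M|}+C\sqrt{\rho\,np}.$$

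If the complexity exceeds $N$, the statement holds trivially with $\mathcal E=\mathcal M$.

The corollary allows the number of edges to come within logarithmic factors of the number of observations. In particular, $\Delta$ may be completely unstructured when $p^2\log^3(np)\ll\varepsilon m$. Pairs of rows need not share an observed column. The example in the Introduction corresponds to $\varepsilon=(\log^4n)/n$.

The next result shows that the benchmark is usually close to the standard error of the full-data oracle.

**Proposition 2.** *Let $\pi_i=\pi$ for all $i$, and let $\kappa$ be the condition number of $\Omega_\theta$. Then*
$$\int_0^1\frac1N\sum_i\mathrm E\Big(\log\frac{s_0(i)^2}{s_4(i)^2}\ \Big|\ i\in\mathcal M\Big)\,d\pi\le8\varepsilon\log\kappa .$$

*Proof.* See Supplementary Materials.

Return to the example in the Introduction, and suppose that $\log\kappa=o(n/\log^4n)$. For all observation rates outside a set of vanishing length, $s_0/s_4\to1$ on all but a vanishing fraction of the missing entries. The method then matches the full-data oracle, even though the condition number may be nearly exponential in $n$.

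### 4.3. Sharpness

The entries given up by the oracle and the exceptional set are both needed.

**Theorem 2.** *Let $0<\varepsilon=\eta\le1/8$, $p=\lceil1/\varepsilon\rceil$, $n\ge k\ge1$, $\pi_i=1/2$ and $B\ge2$. There is a column covariance $\Delta$ with the following property. Consider the transposable model with this known $\Delta$, with $\Sigma=I$ and $\mu=0$, and with all row means zero except for $k$ unknown ones. For every imputation method, there are values of these $k$ means for which*
$$\mathrm E\,\#\big\{i\in\mathcal M:\ |\hat X_i-X_i|>Bs_0(i)\ \text{ and }\ |\hat X_i-h_3(i)|>Bs_0(i)\big\}\ge\frac{k}{40\varepsilon}.$$

*Proof.* See Supplementary Materials.

This model has complexity at most $k\log N$. Hence, for $\eta=\varepsilon$, the bound in (a) and the size of the exceptional set in (b) are optimal up to a factor of order $\log^3N$.

When $k=n$, the oracle gives up $2k$ entries on average. Still, on a constant fraction of the matrix, every method is worse than the oracle by the arbitrary factor $B$. So a number of entries of order $k$ must be given up in general, and Theorem 1 shows that any number much larger than $k\log^3N$ is enough.

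## 5. Discussion

We have shown that one incomplete matrix carries enough information to be imputed at oracle accuracy, provided that it has somewhat more observed entries than parameters. The strength of the correlations does not enter the bound, and the parameters need not be estimable.

Several questions remain. The most important is computational. We have no polynomial-time method with this guarantee, and we make no claim about the penalized EM algorithm. The logarithmic factors may not be sharp, and we do not know whether the square-root rate from part (c) can be improved. Theorem 2 uses an unrestricted column graph, so it does not settle how many entries the oracle must give up when both graphs have bounded degree. Finally, we have assumed that the pattern of missing entries is independent of the values.

## Supplementary Materials: proofs

### S.1. Proofs of Propositions 1 and 2

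*Proof of Proposition 1.* There are at most $N^2$ possible edges, so $G\le N^{2E}$ choices of support suffice. Each has $k\le2(n+p)+E$ parameters, and positive definiteness is a semialgebraic condition. The elements of $\Omega^{-1}=\Delta^{-1}\otimes\Sigma^{-1}$ are quadratic in the parameters, so Cramer's rule gives $D\le2N$. The result follows from $\log(2N^2)\le3\log N$. ∎

*Proof of Proposition 2.* Let $S$ contain each entry other than $i$ independently with probability $\pi$. Let $f(\pi)$ be the average over $i$ of
$$\mathrm E\log\{\operatorname{Var}_\theta(X_i\mid X_S)/\lambda_{\min}(\Omega_\theta)\}.$$
Then $0\le f\le\log\kappa$. The integrand in the proposition is $f(\gamma\pi)-f(\pi)$, where $\gamma=1-3\varepsilon-\eta\ge1-4\varepsilon$. Its integral is at most $(\gamma^{-1}-1)\int_0^1f\le8\varepsilon\log\kappa$. ∎

### S.2. Three lemmas

We use Gaussian concentration in the following form. If $r$ is Gaussian with covariance $\preceq\lambda I$ and $f$ is $a$-Lipschitz, then
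$$\Pr\{f(r)>\mathrm Ef(r)+a\sqrt{2\lambda u}\}\le e^{-u}.\tag{4}$$
*Rounding* always means rounding toward zero to a multiple of $1/N$.

**Lemma 1 (counting).** *Let $\phi$ range over a model of complexity at most $J$, and let $F$ be a fixed semialgebraic function with values in $[-1,1]$. For $i$ in a fixed set of entries, let $y_\phi(i)$ be a vector of arguments for $F$. Suppose that each of its coordinates either does not depend on $\phi$, or is a conditional mean or variance of $X_i$ under $\phi$, given fixed values on a fixed set. Then the vectors $(F(y_\phi(i)))_i$ have at most $e^{CJ}$ distinct roundings, where $C$ depends only on $F$.*

*Proof.* The sets $\{(y,t):F(y)\ge t\}$ and $\{(y,t):F(y)\le t\}$ are described by the signs of a bounded number of polynomials of bounded degree. Membership in these sets at the $2N+1$ grid values of $t$ determines the rounding.

On one piece of the model, Cramer's rule expresses each coordinate of $y_\phi(i)$ as a ratio of polynomials of degree at most $(DN)^C$. The rounded vector is therefore determined by the signs of at most $CN^2$ polynomials of degree at most $(DN)^C$ in $k$ variables.

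By Warren's bound, $Q$ polynomials of degree at most $d$ in $k$ variables have at most $(8edQ)^k$ sign patterns, zeros included [Warren (1968); Goldberg and Jerrum (1995)]. Summing over the pieces gives at most $G(DN)^{Ck}\le e^{CJ}$ roundings. ∎

We apply Lemma 1 to finitely many functions $F$. They are built from arithmetic, square roots, maxima and indicators of inequalities, so its constant is absolute.

**Lemma 2 (sampling).** *Let $W$ contain each $i$ independently with probability $q(i)$. Let $0\preceq Y_i\preceq I$ be fixed $d\times d$ matrices, and put $S=\sum_iq(i)Y_i$. Each of the inequalities*
$$\sum_{i\in W}Y_i\succeq\tfrac12S-uI,\qquad\sum_{i\in W}Y_i\preceq2S+uI$$
*fails with probability at most $de^{-u}$.*

*Proof.* For independent symmetric matrices $T_i$ and a fixed symmetric $H$, Tropp (2012, Section 3) shows that
$$\mathrm E\operatorname{tr}\exp\Big(H+\sum_iT_i\Big)\le\operatorname{tr}\exp\Big(H+\sum_i\log\mathrm Ee^{T_i}\Big).$$
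For $T_i=\pm1_{\{i\in W\}}Y_i$, we have $\log\mathrm Ee^{T_i}\preceq(e^{\pm1}-1)q(i)Y_i$. Hence both $\exp(S/2-\sum_WY_i)$ and $\exp(\sum_WY_i-2S)$ have expected trace at most $d$. Markov's inequality completes the proof. ∎

Put $\varepsilon_1=\varepsilon_2=\varepsilon_3=\varepsilon$ and $\varepsilon_4=\eta$. Given $X$ and $W_0,\dots,W_{l-1}$, the entries outside $O_{l-1}$ join $W_l$ independently, with probabilities
$$q_l(i)=\frac{\varepsilon_l\pi_i}{1-\pi_i+\pi_i(\varepsilon_l+\dots+\varepsilon_4)}.$$
Because $\eta\le\varepsilon$, these satisfy
$$q_l(i)\ge\varepsilon_l\pi_i,\qquad q_{l+1}(i)\le2q_l(i).\tag{5}$$
We write $q_l(S)=\sum_{i\in S}q_l(i)$. From here on, $X\sim P_\theta$, and quantities without a superscript refer to $\theta$.

**Lemma 3 (decorrelation).** *There is an event $\mathcal D$, determined by the blocks and of probability at least $1-4/N$, on which the following hold conditionally on the blocks.*

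*(i) The vectors $\big((X_i-h_1(i))/s_0(i)\big)_{i\in W_2}$ and $\big((X_i-h_3(i))/s_2(i)\big)_{i\in W_4}$ have covariance $\preceq\lambda I$, where $\lambda=18\log N$.*

*(ii) The vector $\big(\sqrt{\pi_i}\,(X_i-h_3(i))/s_2(i)\big)_{i\notin O_3}$ has covariance $\preceq(4\varepsilon^{-1}\log N)I$.*

*Proof.* Write $X=M_\theta+\Omega_\theta^{1/2}Z$, with $Z$ standard normal in $\mathbb R^N$. Let $l\in\{0,2\}$, and condition on $W_0,\dots,W_l$. For $i\notin O_l$, there are unit vectors $v_i$ with $(X_i-h_l(i))/s_l(i)=v_i^TZ$.

Let $\Pi$ be the projection onto the orthogonal complement of $\{v_i:i\in W_{l+1}\}$. Gaussian conditioning is orthogonal projection, so
$$(X_i-h_{l+1}(i))/s_l(i)=(\Pi v_i)^TZ .$$
Apply the lower bound of Lemma 2 to $W_{l+1}$, with $Y_i=v_iv_i^T$ and $u=2\log N$. Multiplying by $\Pi$ on both sides annihilates the sum over $W_{l+1}$. Thus, with probability at least $1-1/N$,
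$$\sum_{i\notin O_l}q_{l+1}(i)\,\Pi v_iv_i^T\Pi\preceq(4\log N)I.\tag{6}$$

Next, condition on $W_{l+1}$ and apply the upper bound to $W_{l+2}$. By (5) and (6),
$$\sum_{i\in W_{l+2}}\Pi v_iv_i^T\Pi\preceq(18\log N)I,$$
except with a further probability of $1/N$. A Gram matrix has the same norm as the corresponding sum of outer products, which proves (i). Part (ii) follows from (6) with $l=2$, since $q_3(i)\ge\varepsilon\pi_i$. ∎

### S.3. Proof of Theorem 1

Steps 1–3 show that $\theta$ is a $K$-survivor. In these steps we fix $J\in\{K,\dots,N\}$ and put $u=10J$. Failure probabilities refer to failure together with the event $\mathcal D$.

**Step 1: $\theta$ is $J$-plausible.** Let $r$ be either vector in Lemma 3(i). Its coordinates are centered and have variance at most one. The function
$$g(r)=\Big\{\sum_i(|r_i|-L/2)_+^2\Big\}^{1/2}$$
is 1-Lipschitz. For a standard normal scalar $Z$ and $a\ge0$, we have $\mathrm E(|Z|-a)_+^2\le e^{-a^2/2}$. Therefore $\mathrm Eg(r)^2\le Ne^{-L^2/8}=1$. By (4), both vectors satisfy
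$$g(r)\le1+\sqrt{2\lambda u},\tag{7}$$
except with probability $2e^{-u}$. In that case,
$$\#\{i:|r_i|>L\}\le4g(r)^2/L^2\le37u .$$
So $\theta$ is $J$-plausible if we take $A_1=370$.

**Step 2: $\theta$ passes test (1).** For $\phi\in\Theta_J$, let
$$U_\phi=\{i\notin O_1:|X_i-h_1^\phi(i)|>Ls_0^\phi(i)\},\qquad V_\phi=\{i\notin O_2:s_2(i)>2Ls_0^\phi(i)\}.$$
Condition on all of $X$ and on $W_0,W_1$. By Lemma 1, there are at most $e^{CJ}$ distinct sets $U_\phi$. The scalar case of Lemma 2 and a union bound give
$$q_2(U_\phi)\le2|U_\phi\cap W_2|+CJ\qquad\text{for all }\phi\in\Theta_J,$$
except with probability $e^{-u}$. Put $b=(2A_1+C)J$. Then the event
$$\mathcal H=\{q_2(U_\phi)>b\text{ for some $J$-plausible }\phi\}$$
has probability at most $e^{-u}$.

Now condition instead on $\mathcal F=(W_0,W_1,W_2,X_{O_2})$. This information determines which laws are $J$-plausible, their intervals $h_1^\phi(i)\pm Ls_0^\phi(i)$, and the sets $V_\phi$. Suppose that some $J$-plausible $\phi$ has $q_2(V_\phi)>5b$, and fix one such $\phi$.

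For $i\in V_\phi$, the entry $X_i$ is conditionally normal, and its standard deviation $s_2(i)$ exceeds the length of the interval of $\phi$. The standard normal density is below $0.4$, so
$$\Pr(i\notin U_\phi\mid\mathcal F)\le0.4 .$$
By Markov's inequality, $q_2(V_\phi\setminus U_\phi)\le0.8\,q_2(V_\phi)$ with conditional probability at least $1/2$. This uses no independence between the entries. When it occurs, $q_2(U_\phi)\ge q_2(V_\phi)/5>b$, so $\mathcal H$ occurs. Hence
$$\Pr\{q_2(V_\phi)>5b\text{ for some $J$-plausible }\phi\}\le2\Pr(\mathcal H)\le2e^{-u}.$$

Finally, condition on $W_0,\dots,W_3$. There are at most $e^{CJ}$ distinct sets $V_\phi$, and $q_4\le4q_2$ by (5). Lemma 2 gives
$$|V_\phi\cap W_4|\le8q_2(V_\phi)+CJ\qquad\text{for all }\phi\in\Theta_J,$$
except with probability $e^{-u}$. For a large enough $A_2$, test (1) therefore holds against every $J$-plausible $\phi$.

**Step 3: $\theta$ passes tests (2) and (3).** Condition on the blocks and on $X_{O_3}$. For $i\in W_4$, let $r_i=(X_i-h_3(i))/s_2(i)$. This vector is independent of $X_{O_3}$, so Lemma 3(i) still applies to it.

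The left side of each test has the form $\sum_iw_iy_i$:

- In (2), $w_i=\psi_is_2(i)/\sigma_i$ and $y_i=r_i$.
- In (3), $w_i=\chi_is_2(i)/\sigma_i$ and $y_i=c_0|r_i|-s_3(i)/s_2(i)$.

In both cases, $y_i$ has mean zero and is a $c_0$-Lipschitz function of $r_i$. Under our conditioning, $w$ depends only on $\phi$. By Lemma 1, it has at most $e^{CJ}$ roundings $\tilde w$.

For each test, (4) and a union bound show that, except with probability $e^{-u}$, all of these roundings satisfy
$$\tilde w^Ty\le\|\tilde w\|\sqrt{C\lambda J}\le\tfrac14\|\tilde w\|^2+CJ\log N .$$
The rounding error is at most $\max_i|y_i|\le c_0\{L/2+g(r)\}+1$, which is at most $CJ\log N$ by (7). Moreover, $|\tilde w_i|\le|\psi_i|$ in the first case and $|\tilde w_i|\le|\chi_i|$ in the second. For a large enough $A_3$, tests (2) and (3) thus hold against every $\phi\in\Theta_J$.

Summing over $J$, we find that $\theta$ is a $K$-survivor, except with probability $\sum_{J\ge K}7e^{-10J}\le8e^{-10K}$.

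**Step 4: $\hat\theta$ agrees with $\theta$ on $W_4$.** Suppose that $\theta$ is a $K$-survivor. Then $\hat K\le K$, so $\phi=\hat\theta$ is $K$-plausible. Each of $\theta$ and $\phi$ therefore withstands the other at level $K$.

Put $T=A_3K\log N$ and $d_i=(h_3^\phi(i)-h_3(i))/\sigma_i$. All sums in this step are over $W_4$. Adding the two versions of (2) cancels $X$ and gives
$$\sum\psi_id_i\le\tfrac12\sum\psi_i^2+2T .$$
Since $\psi_i^2\le\psi_id_i$, it follows that
$$\sum\psi_i^2\le\sum\psi_id_i\le4T.\tag{8}$$

Adding the two versions of (3) and using the triangle inequality gives
$$\tfrac12\sum\chi_i^2\le c_0\sum|\chi_id_i|+2T .$$
By considering $|d_i|\le1$ and $|d_i|>1$ separately, we see that $c_0|\chi_id_i|\le\chi_i^2/4+c_0^2\psi_id_i$. With (8), this yields
$$\sum\chi_i^2\le34T.\tag{9}$$

For any $\phi$ and $i\notin O_3$, define the loss
$$\ell_\phi(i)=\min\Big\{1,\ \frac{(h_3^\phi(i)-h_3(i))^2+(s_3^\phi(i)-s_3(i))^2}{s_0(i)^2}\Big\}.$$
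Because $\hat\theta$ passes (1) against $\theta$, and $s_2\le s_0$, all but $A_2K$ entries of $W_4$ have $\sigma_i\le2Ls_0(i)$. At those entries, $\ell_{\hat\theta}(i)\le4L^2(\psi_i^2+\chi_i^2)$. Hence, by (8) and (9),
$$\sum_{i\in W_4}\ell_{\hat\theta}(i)\le CK\log^2N.\tag{10}$$

**Step 5: the missing entries.** Now put $u=10K$, and condition on $X$ and $W_0,\dots,W_3$. By Lemma 1, the functions $\ell_\phi$, $\phi\in\Theta_K$, have at most $e^{CK}$ roundings. Rounding changes each sum below by at most one. Lemma 2 and a union bound give
$$\sum_{i\notin O_3}q_4(i)\ell_\phi(i)\le2\sum_{i\in W_4}\ell_\phi(i)+CK\qquad\text{for all }\phi\in\Theta_K,$$
except with probability $e^{-u}$. Take $\phi=\hat\theta$, and use (10) and $q_4(i)\ge\eta\pi_i$. This proves (a).

For (b), let $\mathcal E=\{i\in\mathcal M:\ell_{\hat\theta}(i)=1\}$. By (a),
$$\pi(\mathcal E)\le R,\qquad\sum_{i\in\mathcal M\setminus\mathcal E}\pi_i\frac{(\hat X_i-h_3(i))^2}{s_0(i)^2}\le R .$$
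Given the blocks, let $\xi_i=\sqrt{\pi_i}\,(X_i-h_3(i))/s_0(i)$ for $i\in\mathcal M$. Then $\mathrm E\|\xi\|^2\le\pi(\mathcal M)$. By Lemma 3(ii) and $s_2\le s_0$, the covariance of $\xi$ has norm at most $4\varepsilon^{-1}\log N$. So (4) gives
$$\|\xi\|\le\sqrt{\pi(\mathcal M)}+\sqrt R,$$
except with probability $e^{-u}$. The triangle inequality proves (b).

For (c), let $\zeta_i=\sqrt{\pi_i}\,(h_4(i)-h_3(i))/s_0(i)$ for $i\in\mathcal M$. Given the blocks, $\zeta=\mathrm E(\xi\mid X_{O_4})$, so its covariance is dominated by that of $\xi$. Also, $\zeta$ is a linear function of the residuals $(X_i-h_3(i))_{i\in W_4}$, so its covariance has rank at most $|W_4|$. By (4) and Lemma 2,
$$\|\zeta\|^2\le C\varepsilon^{-1}(|W_4|+K)\log N,\qquad|W_4|\le2\eta m+u,$$
except with probability $2e^{-u}$. Part (c) follows from (a) and the inequality $\min\{1,(x+y)^2\}\le2\min\{1,x^2\}+2y^2$.

**Step 6: probabilities and misspecification.** Let $\mathcal B$ be the event that $\mathcal D$ holds and one of (a)–(c) fails. We have shown that, under $P_\theta$,
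$$\Pr(\mathcal B)\le12e^{-10K}\le e^{-K}\le1/N .$$
Together with Lemma 3, this proves the first assertion.

If $X\sim P$, the blocks keep their law and remain independent of $X$. So $\mathcal D$ keeps its probability, and the divergence between the two joint laws is $\mathrm{KL}(P\,\|\,P_\theta)$. The data-processing inequality, applied to the indicator of $\mathcal B$, gives
$$\mathrm{KL}(P\,\|\,P_\theta)\ge K\Pr\nolimits_P(\mathcal B)-\log2 .$$
This proves the last assertion. ∎

### S.4. Proof of Theorem 2

The example is modeled on the flat limit of kernel interpolation [Driscoll and Fornberg (2002)]. For $0<t<1$, let $\Delta$ be the covariance of the row
$$Y_j=\nu+\sum_{a=1}^pt^aj^aZ_a,\qquad j=1,\dots,p,$$
where the $Z_a$ are independent standard normals and the row mean $\nu$ is fixed. It is positive definite because the matrix $(j^a)$ is a nonsingular Vandermonde matrix.

Give the $k$ unknown means independent $N(0,1)$ priors. The rows remain independent. Consider one of these $k$ rows, with observed columns $S$, where $|S|=v$, and a missing column $j_0$. Call this entry $i$.

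Choose weights with $\sum_{j\in S}w_jj^a=j_0^a$ for $a=1,\dots,v$. When $\nu$ is known, these weights cancel the first $v$ random terms. Hence
$$s_4(i)\le C_pt^{v+1},$$
where $C_p$ depends only on $p$.

When $\nu$ is unknown, it acts as an additional term with $a=0$. The posterior variance of the entry is then
$$\tau^2=\min_w\sum_{a=0}^pt^{2a}\Big(j_0^a-\sum_{j\in S}w_jj^a\Big)^2\ \ge\ t^{2v}\min_w\sum_{a=0}^{v}\Big(j_0^a-\sum_{j\in S}w_jj^a\Big)^2\ \ge\ c_pt^{2v}.$$
Here $c_p>0$, because the Vandermonde matrix of the $v+1$ distinct points $S\cup\{j_0\}$ is nonsingular. Thus $\tau/s_4(i)\to\infty$ as $t\to0$, uniformly in $S$ and $j_0$.

Given the observed data, $X_i$ and $h_4(i)$ are normal, with variances $\tau^2$ and $\tau^2-s_4(i)^2$. For small enough $t$, any imputed value is therefore more than $Bs_4(i)$ away from both, with posterior probability at least $1/2$.

If no entry of the row has a label in $\{1,2,3,4\}$, then $s_0(i)=s_4(i)$ and $h_3(i)=h_4(i)$. The probability that this occurs and that $i$ is missing is
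$$\tfrac12(1-2\varepsilon)^{p-1}\ge\tfrac12(3/4)^8\ge\tfrac1{20}.$$
Summing over the $kp$ entries of these rows, the expected count under the prior is at least $kp/40\ge k/(40\varepsilon)$. Some fixed value of the means attains at least this average. ∎
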